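# Grid Search Is Nearly Optimal under SETH for Bilinear Matrix Inequalities with Few Complicating Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** A normalized Bilinear Matrix Inequality Eigenvalue Problem with $n$ complicating variables can be solved to accuracy $\epsilon$ by gridding these variables and solving $O(\epsilon^{-n})$ semidefinite programs. This article proves nearly matching lower bounds. Suppose that the complicating variables multiply $m\ge n$ other variables and that all remaining variables enter linearly. Put
$$\alpha=n\left(1-C(n/m)^{1/3}\log(2m/n)\right),$$
where $C$ is an absolute constant, and assume $\alpha>0$.

There are problems of size polylogarithmic in $1/\epsilon$ on which every branch-and-cut algorithm that subdivides the multiplied variables and relaxes their products needs $\epsilon^{-\alpha}$ subproblems. This holds even with arbitrary disjunctions and exact convex hulls. Under the Strong Exponential Time Hypothesis (SETH), no algorithm of any kind runs in time $\epsilon^{-\alpha}$ times a polynomial in the input size. Hence, under SETH, the optimal exponent is exactly $n$ when $m$ is unrestricted.

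For static output feedback with a quadratic Lyapunov function common to several plants, we prove NP-hardness with a single gain in $[0,1]$ and binary-encoded data. With $n$ such gains, the exponent is at least $n/2$ under SETH.

**Keywords:** Bilinear Matrix Inequality, Branch-and-Cut Algorithm, Convex Relaxation, Fine-Grained Complexity, Robust Control.

## 1 Introduction

Many synthesis problems in robust control become Linear Matrix Inequalities once a few *complicating variables*, such as controller gains, are fixed. These variables multiply a much larger group, typically the entries of a Lyapunov matrix. The simplest global method puts a grid on the complicating variables and solves a Semidefinite Program (SDP) at each grid point. This paper asks whether better relaxations, better branching rules or any other device can improve on its worst case.

We first define the problem. Given symmetric $k\times k$ matrices $B_{ij}$ and $C_l$, let
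$$B_L(x,y,W,z)=B_{00}+\sum_{i=1}^n x_iB_{i0}+\sum_{j=1}^m y_jB_{0j}+\sum_{i=1}^n\sum_{j=1}^m w_{ij}B_{ij}+\sum_l z_lC_l .$$
The *Bilinear Matrix Inequality Eigenvalue Problem* (BMIEP) is
$$\lambda^*=\min\{\lambda_{\max}[B_L(x,y,xy^T,z)] : (x,y)\in\mathcal H,\ z\in\mathcal Z\},\tag{1}$$
where $\mathcal H$ and $\mathcal Z$ are hyper-rectangles and $n\le m$. This is the problem of [6, 7], except that the variables $z$, which occur in no product, are listed separately.

We call (1) *normalized* if all variables range within $[-1,1]$ and $\lambda_{\max}[B_L]$ is 1-Lipschitz in the maximum norm. Rescaling brings any instance to this form. We call (1) *diagonal* if all its matrices are diagonal.

Previous research has produced many algorithms for (1). Goh, Safonov and Papavassilopoulos [7] gave a branch-and-bound algorithm. Fukuda and Kojima [6] identified the convex hull of the graph of $W=xy^T$ with a correlation polytope, and used its facets together with a new branching rule. Beran, Vandenberghe and Boyd [5] applied Benders decomposition, and Tuan and Apkarian [19] branched only on the complicating variables. As noted in [9], such methods usually come without a convergence rate.

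There is reason to hope for a rate much better than that of the grid. For a quadratic objective with $n$ negative eigenvalues, Vavasis [20] obtained the exponent $n/2$.

On the negative side, Bilinear Matrix Inequalities (BMIs) are NP-hard [18], and one product already suffices [14, 15]. A related result holds for bilevel programs with one upper-level variable [17]. These reductions exclude a running time polynomial in $\log(1/\epsilon)$ unless P = NP, but they do not determine the power of $1/\epsilon$. Static output feedback was recently proved NP-hard when the number of gains grows [2, 13].

Our main result, Theorem 3.1, gives a lower bound on the exponent that tends to $n$ as $m/n$ grows. The bound is unconditional for the class of branch-and-cut algorithms defined in Section 2.1. For arbitrary algorithms it assumes SETH [10], or only the weaker hypothesis that exhaustive search is essentially optimal for circuits of sublinear depth (compare [1]). Theorem 4.1 gives NP-hardness, and the lower bound $n/2$ under SETH, for a standard synthesis problem with bounded gains.

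Section 2 describes the model of convex relaxation and a finite configuration of vectors, whose construction is left for the Appendix. Section 3 proves the main result, Section 4 treats controller synthesis, and Section 5 concludes.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $A\succeq B$ |$A-B$ is positive semidefinite |
| $\lambda_{\max}[A]$ | maximum eigenvalue of $A$ |
| $e_j$ | $j$th unit vector |
| $\mathbf 1\{\cdot\}$ | indicator of a condition |
| $\mathrm{poly}$ | a polynomial in the binary length of the input |

SETH asserts that for every $\eta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

## 2 Preliminaries

### 2.1 Convex Relaxations and Covers

Define the convex function
$$f(x,y,W)=\min_{z\in\mathcal Z}\lambda_{\max}[B_L(x,y,W,z)].$$
We call $(x,y,xy^T)$ the *lift* of $(x,y)$.

**Definition 2.1** *An $\epsilon$-cover is a family of subsets of $\mathcal H$, with union $\mathcal H$, such that $f\ge\lambda^*-\epsilon$ on the convex hull of the lift of each member.*

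Suppose that an algorithm subdivides $\mathcal H$ and bounds each piece by minimizing $f$ over a convex set containing its lift. When it stops with gap $\epsilon$, its leaves form an $\epsilon$-cover. Regions removed by bound tightening are counted as leaves. The pieces may have any shape, and all inequalities valid for their lifts are free.

Benders cuts are included as well. If affine minorants $h_1,\dots,h_N$ of $f$ certify the bound $\lambda^*-\epsilon$, then the sets $\{(x,y):h_t(x,y,xy^T)\ge\lambda^*-\epsilon\}$ form an $\epsilon$-cover. The model does not include branching on $z$, or multiplying the matrix inequality by other constraints.

For a normalized problem, divide the range of $x$ into $\lceil1/\epsilon\rceil^n$ boxes of half-width at most $\epsilon$. Above a box with center $c$, each point $(x,y,W)$ of the convex hull is within $\epsilon$ of $(c,y,cy^T)$. These boxes therefore give an $\epsilon$-cover, and the SDPs at their centers determine $\lambda^*$ within $\epsilon$.

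Algorithms that branch into hyper-rectangles, as those of [6, 7] do, can hardly improve on this.

**Proposition 2.2** *For fixed $n\le m$ there is a normalized BMIEP with $k=2$ for which every $\epsilon$-cover by hyper-rectangles has $\Omega(\epsilon^{-n})$ members if $m>n$, and $\Omega(\epsilon^{-n+1/2})$ members if $m=n$.*

*Proof:* Let $\mathcal H=[0,1]^{n+m}$, let $s$ and $t$ be the averages of the coordinates of $x$ and $y$, and take the matrix
$$\frac12\begin{pmatrix}-st&(s+t)/2\\(s+t)/2&-1\end{pmatrix}.$$
Its determinant is $-(s-t)^2/16$ and its trace is negative, so $\lambda^*=0$.

Let $I$ and $J$ be the ranges of $s$ and $t$ on a member of the cover. For $c\in I\cap J$, let $a(c)$ and $b(c)$ be the distances from $c$ to the endpoints of $I$ and $J$. Average the lifts of two points with $(s,t)=(c,c)\pm(a,b)$. The resulting matrix has determinant $ab/4$ and trace in $[-1,0)$. Its maximum eigenvalue is thus at most $-ab/4$, and so $ab\le4\epsilon$.

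Give $\{s=t\}\cap\mathcal H$ the measure obtained by integrating, over $c$, the product of the surface measures on $\{s=c\}$ and $\{t=c\}$. The slice $s=c$ of the $x$-box lies within $na(c)$ of one of its corners, and similarly for $y$. Hence the member has measure
$$O\Big(\int_{I\cap J}a^{n-1}b^{m-1}\,dc\Big)=O\Big(\epsilon^{n-1}\int_{I\cap J}b^{m-n}\,dc\Big).$$

Let $I\cap J$ have length $\tau>0$ and midpoint $c_0$. Then $a(c_0),b(c_0)\ge\tau/2$, so $\tau\le4\sqrt\epsilon$. Since $b$ is concave, we also have $\int b\,dc\le\tau b(c_0)\le8\epsilon$. The measure is therefore $O(\epsilon^{n-1/2})$ if $m=n$ and $O(\epsilon^n)$ if $m>n$. ∎

This example only shows a defect of hyper-rectangles. The sets $\{(s-c)(t-c)\le2\epsilon\}$, with $c$ on a grid of spacing $\sqrt\epsilon$, form an $\epsilon$-cover with $O(\epsilon^{-1/2})$ members, as one sees by testing the matrix on the vector $(1,c)$. A lower bound for arbitrary covers needs a different construction.

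### 2.2 An Ordered Configuration

We shall use a list of points in which each point is separated from its predecessors and its successors by a single linear function.

**Lemma 2.3** *There is an absolute constant $C_0$ with the following property. Let $L\ge1$ be an integer, $\mathcal A=\{0,\dots,2^L-1\}$ and $\kappa=1/(4L)$. For some $d$ with $d+1\le C_0L^3$, there are vectors $u(a),g(a)\in\mathbb Q^d$ $(a\in\mathcal A)$ of Euclidean norm at most 1 such that*
$$\operatorname{sign}(b-a)\;g(a)^T(u(b)-u(a))\ge\kappa\qquad(a\ne b).\tag{2}$$

This is essentially the known upper bound on the approximate rank of the greater-than matrix [3]. See the Appendix for a proof.

## 3 Lower Bounds for the BMIEP

**Theorem 3.1** *There is an absolute constant $C$ such that the following holds. Fix $n\le m$ and suppose that*
$$\alpha=n\left(1-C(n/m)^{1/3}\log(2m/n)\right)>0 .$$

1. *For every sufficiently small $\epsilon$ there is a normalized diagonal BMIEP with these $n$ and $m$, and with $k$ and $\dim z$ of order $O(\log^3(1/\epsilon))$, all of whose $\epsilon$-covers have at least $\epsilon^{-\alpha}$ members.*
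2. *Suppose that an algorithm computes $\lambda^*$ within $\epsilon$ in time $\epsilon^{-\alpha}\,\mathrm{poly}$, for all rational normalized diagonal BMIEPs with these $n$ and $m$ and with arbitrary $k$ and $\dim z$. Then there is an $\eta>0$ such that satisfiability of fan-in-two Boolean circuits with $\nu$ inputs and depth $h$ can be decided in time $2^{(1-\eta)\nu+nh}\,\mathrm{poly}$. In particular, SETH is false.*

The midpoint of two lifts violates $W=xy^T$ by $\Delta x\,\Delta y^T/4$. If $y$ depends smoothly on a scalar $x$, this violation has order $(\Delta x)^2$, so only about $\epsilon^{-1/2}$ points can be told apart. We let $y$ follow a very rough curve, along which the violation is almost of order $\Delta x$. The main task is to keep violations at different scales from cancelling in a convex combination.

The curve is in the spirit of Whitney's example [21] and of the fractal vertical curves of Antonelli and Young [4]. Its linear description uses the variables of Sherali and Adams [16].

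### 3.1 Description of the Instances

Fix $L$ and the vectors of Lemma 2.3. Implied constants may depend on $L$ and $n$. For an integer $D\ge1$, put
$$\theta=\frac{\kappa}{32},\qquad\sigma=2^{-L}\theta,\qquad\rho=\frac{L}{L+3\log_2(128L)},\qquad\gamma=(\sigma\theta^2)^D=2^{-LD/\rho}.$$
For a *word* $a=(a_1,\dots,a_D)\in\mathcal A^D$, define
$$X(a)=\sum_l\sigma^la_l,\qquad V(a)=\sum_l\theta^lu(a_l),\qquad T(a)=\sum_{l<j}\theta^{l+j}g(a_l)^Tu(a_j),$$
and let $Y(a)=(V(a),T(a))$. Then $X(a)\in[0,1]$ and $Y(a)\in[-1,1]^{d+1}$.

Call a function of a word $b$ *local* if it depends on at most three letters. The span of the local functions contains $X$ and all components of $Y$ and $XY$. It has the basis
$$\prod_{l\in S}\mathbf 1\{b_l=c_l\},\qquad|S|\le3,\quad c_l\in\mathcal A\setminus\{0\}.$$
Introduce one variable in $[0,1]$ for each nonconstant basis element, and collect these variables in $z$. Let $E_z$ be the linear functional that has these values on the basis and satisfies $E_z1=1$.

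A *block* consists of variables $x\in[0,1]$, $y\in[-1,1]^{d+1}$ and $z$, subject to
$$E_z\prod_{l\in S}\mathbf 1\{b_l=c_l\}\ge0\qquad(|S|\le3,\ c_l\in\mathcal A),\tag{3}$$
$$x=E_zX,\qquad y=E_zY,\qquad xy=E_z(XY).\tag{4}$$
It has $O(D^3)$ variables and constraints, and its only nonlinear terms are the $d+1$ products $xy_j$. Every word $a$ gives a solution, namely $x=X(a)$, $y=Y(a)$ and $E_z\varphi=\varphi(a)$.

By inclusion–exclusion, the basis coefficients of a local function $\varphi$ have absolute sum at most $8^{L+1}\max|\varphi|$. The series defining $X$ and $Y$ converge geometrically. Hence the coefficients of each constraint have absolute sum $O(1)$, independently of $D$.

### 3.2 Rigidity of a Block

We now show that every approximate solution of a block encodes a word. To each word $a$ attach the affine function
$$\ell_a(v,t)=\Big(\sum_l\theta^lg(a_l)\Big)^T(v-V(a))-(t-T(a)).$$

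**Lemma 3.2** *Let $x\in[0,1]$, let $a$ minimize $|X(a)-x|$, and put $\delta_l(b)=\mathbf 1\{b_l\ne a_l\}$. Then*
$$(X(b)-x)\,\ell_a(Y(b))-\frac{\kappa\gamma}{4}\sum_l\delta_l(b)$$
*is a sum of $O(D^3)$ local functions of $b$, each with values in $[0,2]$.*

*Proof:* Expanding the definitions gives $\ell_a(Y(b))=\sum_{l\le j}F_{lj}$, where
$$F_{ll}=\sum_{i\ge l}\theta^{i+l}g(a_i)^T(u(b_l)-u(a_l)),\qquad F_{lj}=\theta^{l+j}(g(a_l)-g(b_l))^Tu(b_j)\quad(l<j).$$
The coordinate $T$ was chosen so that $F_{lj}$ vanishes whenever $b_l=a_l$. By (2) and $\theta\le1/128$,
$$|F_{lj}|\le3\theta^{l+j}\delta_l,\qquad\operatorname{sign}(b_l-a_l)F_{ll}\ge(\kappa-3\theta)\theta^{2l}\delta_l.\tag{5}$$

Put $\xi_l=(b_l-a_l)\sigma^l$ and $P_l=X(a)-x+\xi_l$. Then $P_l=X(a')-x$, where $a'$ is obtained from $a$ by replacing its $l$th letter with $b_l$. The choice of $a$ gives $|P_l|\ge|P_l-\xi_l|$. Consequently, if $\delta_l=1$,
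$$\operatorname{sign}P_l=\operatorname{sign}\xi_l,\qquad2|P_l|\ge|\xi_l|\ge\sigma^l.\tag{6}$$

For each $l$ we have $X(b)-x=P_l+\sum_{i\ne l}\xi_i$. Therefore
$$(X(b)-x)\,\ell_a(Y(b))=\sum_{l\le j}P_lF_{lj}+\sum_{l\le j}\sum_{i\ne l}\xi_iF_{lj}.$$
Let $Q_l=\theta^{2l}|P_l|\delta_l$, which depends only on $b_l$. For $i>l$, notice that $|\xi_i|\le2^L\sigma^i\le\theta^{i-l}\sigma^l$. With (5) and (6), this bounds every term of the expansion:
$$\begin{aligned}
P_lF_{ll}&\ge(\kappa-3\theta)Q_l,\\
P_lF_{lj}&\ge-3\theta^{j-l}Q_l&&(j>l),\\
\xi_iF_{lj}&\ge-6\theta^{i+j-2l}Q_l&&(i>l,\ j\ge l),\\
\xi_iF_{lj}&\ge-6\theta^{l+j-2i}Q_i&&(i<l\le j).
\end{aligned}$$
In each of these $O(D^3)$ inequalities, the difference of the two sides is a local function with values in $[0,2]$.

Add the inequalities. The total coefficient $c_l$ of $Q_l$ is at most $\kappa$ and at least
$$\kappa-3\theta-\frac{3\theta}{1-\theta}-\frac{6\theta+6\theta^2}{(1-\theta)^2}\ge\kappa-15\theta\ge\frac\kappa2 .$$
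By (6), $Q_l\ge\gamma\delta_l/2$. Thus each remainder $c_lQ_l-\kappa\gamma\delta_l/4$ is also a local function with values in $[0,2]$. ∎

The lemma gives more than nonnegativity. Its certificate is local, so it applies to $E_z$ even when $E_z$ does not come from a distribution on words.

**Proposition 3.3** *Suppose that $(x,y,z)$ lies in its hyper-rectangle and violates each constraint in (3) and (4) by at most $\epsilon$. Then there is a word $a$ such that, for every $l$ and every $\mathcal B\subseteq\mathcal A$,*
$$\big|E_z\mathbf 1\{b_l\in\mathcal B\}-\mathbf 1\{a_l\in\mathcal B\}\big|=O(D^3\epsilon/\gamma).\tag{7}$$

*Proof:* Choose $a$ as in Lemma 3.2, and write $\ell_a(y)=c+q^Ty$. The coefficients $c$ and $q$ are $O(1)$. By (4), the function $H=(X-x)\ell_a(Y)$ satisfies
$$E_zH=c(E_zX-x)+q^T\big(E_z(XY)-xE_zY\big)=O(\epsilon).$$
By (3), every nonnegative local function $\varphi$ satisfies $E_z\varphi\ge-8^L\epsilon\max\varphi$.

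Let $\psi=\pm(\mathbf 1\{b_l\in\mathcal B\}-\mathbf 1\{a_l\in\mathcal B\})$. Since $|\psi|\le\delta_l$, Lemma 3.2 shows that $H-\kappa\gamma\psi/4$ is a sum of $O(D^3)$ local functions with values in $[0,2]$. Applying $E_z$ gives $\kappa\gamma E_z\psi/4\le O(D^3\epsilon)$ for both signs. ∎

### 3.3 Proof of Theorem 3.1

Take $L=\lfloor(m/(C_0n))^{1/3}\rfloor$. We have $1-\rho\le3\log_2(128L)/L$ whenever $L\ge1$. Thus, if $C$ is large enough, $\alpha>0$ implies
$$L\ge1\qquad\text{and}\qquad\alpha<n\rho .$$

We use $n$ blocks $(x_i,y^i,z^i)$. They contain $n(d+1)\le m$ variables of type $y$, and unused variables bring this number up to $m$. Further linear constraints, each with absolute coefficient sum $O(1)$, are added below.

To obtain a BMIEP, write each equation as two inequalities, place the violations of all inequalities on a diagonal, and divide by a constant to normalize. Then $\lambda^*$ is a fixed positive multiple of the smallest attainable maximum violation.

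**(i) Covers.** Add linear variables $s_{il}\in[0,1]$ and the constraints
$$s_{il}\ge E_{z^i}\mathbf 1\{b_l=c\}\quad(c\in\mathcal A),\qquad\frac1{nD}\sum_{i,l}s_{il}\le1-\frac1{2nD}.\tag{8}$$
If all violations are at most $\epsilon$, then (7) gives $s_{il}\ge1-O(D^3\epsilon/\gamma)$ for all $i$ and $l$. This contradicts the last inequality in (8) unless $\epsilon=\Omega(\gamma/D^4)$. Hence $\lambda^*>c_1\gamma/D^4$ for some constant $c_1>0$.

Each of the $2^{nLD}$ tuples of $n$ words gives a point of $\mathcal H$. Take two different tuples, and average their lifts and their vectors $z^i$. The result satisfies (3) and the lifted form of (4). Choose the $s_{il}$ as small as (8) allows. They are all at most 1, and one of them equals $1/2$. So (8) holds, and $f\le0$ at the midpoint of the two lifts.

If $\epsilon\le c_1\gamma/D^4$, no member of an $\epsilon$-cover can therefore contain the points of two different tuples. This is the hiding-set argument of [12]. The cover has at least $2^{nLD}=\gamma^{-n\rho}$ members. For the largest admissible $D$, this number is
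$$\Omega\big((\epsilon\log^4(1/\epsilon))^{-n\rho}\big),$$
which exceeds $\epsilon^{-\alpha}$ for small $\epsilon$.

**(ii) Arbitrary algorithms.** Given a circuit, take $D=\lceil\nu/(nL)\rceil$ and identify its inputs with distinct binary digits of the $nD$ letters. Represent an input by the affine expression $E_{z^i}\mathbf 1\{b_l\in\mathcal B\}$, where $\mathcal B$ is the set of letters in which that digit is 1.

For each gate, introduce a linear variable $c\in[0,1]$. If it is an AND gate with arguments $p$ and $q$, require
$$c\le p,\qquad c\le q,\qquad c\ge p+q-1.$$
Negation is the substitution $p\mapsto1-p$, and OR is obtained from these two. Finally, require the output to be at least 1. The instance is constructed in polynomial time, and $\lambda^*\le0$ if the circuit is satisfiable.

Conversely, suppose that all violations are at most $\epsilon$. By (7), the inputs are within $O(D^3\epsilon/\gamma)$ of a Boolean assignment. If the arguments of a gate are within $\tau$ of their Boolean values, then its variable is within $2\tau+\epsilon$ of its Boolean value. The error at the output is thus $O(2^hD^3\epsilon/\gamma)$. For an unsatisfiable circuit, it follows that
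$$\lambda^*=\Omega(2^{-h}\gamma/D^3)=\Omega\big(2^{-h-\nu/(n\rho)}\nu^{-3}\big).$$

The assumed algorithm distinguishes the two cases in time $2^{\alpha\nu/(n\rho)+\alpha h}\,\mathrm{poly}$. This proves the claim with $\eta=1-\alpha/(n\rho)$. A formula in conjunctive normal form has a circuit of logarithmic depth, so SETH would fail. ∎

**Corollary 3.4** *Assume SETH. For every $n$ and every $0<\eta<n$, there is an $m$ such that no algorithm computes $\lambda^*$ within $\epsilon$ in time $\epsilon^{-(n-\eta)}\,\mathrm{poly}$ for all rational normalized problems (1) with these $n$ and $m$.*

**Remark 3.5** The linear variables serve only to make the instances of part 1 small. The function $f$ is convex, piecewise linear and 1-Lipschitz. Listing its affine pieces gives a normalized diagonal BMIEP without $z$, with a larger $k$ and exactly the same covers.

**Remark 3.6** For $n=1$, the polytope used in [6] is already the exact convex hull of the lift of a hyper-rectangle [6, Theorem 2.2]. Part 1 shows that nearly $1/\epsilon$ subproblems can still be necessary when $m$ is large. Remark 2.6 of [6] proposes convexifying the products together with the matrix inequality. Part 2 applies to algorithms based on that idea as well.

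## 4 One Controller for Several Plants

The instances of Section 3 are not Lyapunov inequalities. We now consider a problem that is.

Let single-input plants $\xi^+=A_i\xi+b_iu$ be given, with outputs $C_i\xi\in\mathbb R^n$. Under the feedback $u=x^TC_i\xi$, the closed-loop matrices are $G_i(x)=A_i+b_ix^TC_i$. The best contraction rate certified by a common quadratic Lyapunov function is
$$r^*=\inf\{r>0:\ G_i(x)^TPG_i(x)\preceq r^2P\text{ for all }i,\ \text{for some }x\in[0,1]^n,\ P\succ0\}.$$
For fixed $r$, a Schur complement turns this condition into a BMI with complicating variables $x$. The number of plants and their order are part of the input, and the data are rational numbers written in binary.

**Theorem 4.1** *Deciding whether $r^*\le1$ is NP-hard for $n=1$. Under SETH, for any fixed $n$ and $0<\eta<n/2$, no algorithm computes $r^*$ within $\epsilon$ in time $\epsilon^{-(n/2-\eta)}\,\mathrm{poly}$.*

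The proof evaluates the tent map with sums and maxima only. Related doubling constructions appear in [8, 22].

*Proof:* **(i) Scalar inequalities as plants.** Consider inequalities in positive unknowns, each bounding one unknown from below by a sum of terms. A term is the product of a positive rational, an unknown, and at most two squares of rational affine functions of one gain.

A rational $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, by the base-4 expansion of $ab$. Introduce a new unknown for every partial product and partial sum. We obtain polynomially many, say $N$, *elementary* inequalities
$$p_j\ge\phi^2p_{j'}+\psi^2p_{j''},\qquad j'\ne j'',\tag{9}$$
where $\phi$ is affine in one gain and $\psi\in\{0,1\}$.

A solution of the original system in which no term vanishes extends to a positive solution of (9). Conversely, if (9) holds with its left sides multiplied by $r^2\ge1$, then the original system holds with its left sides multiplied by $r^{2N}$.

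To (9) attach the matrices $(\pm\phi e_{j'}\pm\psi e_{j''})e_j^T$, which have the form $G_i(x)$. The resulting family is invariant under conjugation by diagonal sign matrices. Averaging a feasible $P$ over these conjugations shows that its diagonal part is feasible too. For $P=\operatorname{diag}(p)$, the Lyapunov inequalities are exactly (9) with left sides multiplied by $r^2$.

**(ii) The tent map.** Let a formula in conjunctive normal form have $\nu$ variables. Fix an integer $L\ge1$ and put $D=(L+2)\lceil\nu/(nL)\rceil$. One unknown $p$ is shared by all gains, and by homogeneity we may take $p=1$.

For each gain $x$, require
$$h\ge\tfrac14x^2h+p,\qquad q_0\ge\tfrac14(2-x)^2(2+x)^2h.$$
Impose the same inequalities on $h'$ and $q_0'$, with $1-x$ in place of $x$. For $0\le l<D$, require
$$q_{l+1}\ge q_l,\qquad q_{l+1}\ge q_l',\qquad q_{l+1}'\ge\tfrac12(q_l+q_l')+4^{-l-1}p.$$
Put $t_0=x$ and $t_{l+1}=2\min\{t_l,1-t_l\}$. The least solution has $h=4/(4-x^2)$ and, by induction,
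$$q_l=4-4^{-l}t_l^2,\qquad q_l'=4-4^{-l}(1-t_l)^2.$$

**(iii) Clauses.** Divide the Boolean variables into groups of $L$, adding dummy variables if necessary. Assign each group to its own pair consisting of a gain and an index $l<D$ divisible by $L+2$. Label the $2^L$ closed dyadic intervals of length $2^{-L}$ by the assignments of the group.

Consider a clause and a group that contains one of its variables. Let $F$ consist of the multiples of $2^{-L}/(3\nu)$ in $[0,1]$, except those interior to an interval whose label satisfies the clause. Introduce an unknown $v$ with
$$v\ge(1-c)q_l+cq_l'+4^{-l}c(1-c)p\qquad(c\in F),$$
omitting terms with zero coefficient. Its least value is $4-4^{-l}\operatorname{dist}(t_l,F)^2$.

For each clause, summing over its at most $\nu$ groups, require
$$p\ge K^{-1}\sum4^lv,\qquad K=\sum4^{l+1}-4^{-L}/16.\tag{10}$$
At the least values, (10) says that $\sum\operatorname{dist}(t_l,F)^2\ge4^{-L}/16$.

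**(iv) Correctness.** Suppose that the formula is satisfiable. The $(L+2)$th iterate of the tent map sends every dyadic interval of length $2^{-L-2}$ onto $[0,1]$. Working backwards, we can choose the gains so that each relevant $t_l$ lies in the middle half of the interval prescribed by a satisfying assignment.

The gains then lie in $(0,1)$, so no term vanishes. In each clause, some distance is at least $2^{-L}/4$. Thus (10) holds and $r^*\le1$.

Conversely, suppose that $r^*<1+\epsilon$, and put $\tau=(1+\epsilon)^{2N}-1$. By (i), the system holds with its left sides multiplied by $1+\tau$. The unknowns $h$ and $h'$ are then at least their least values divided by $1+2\tau$. Each subsequent step loses at most another factor $1+\tau$. Hence every clause satisfies
$$\sum\operatorname{dist}(t_l,F)^2\ge4^{-L}/16-\big((1+2\tau)^{D+3}-1\big)K.$$
Since $K\le\nu4^D$, the right side is at least $4^{-L}/32$ for a suitable $\epsilon=4^{-D}/\mathrm{poly}$.

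Assign to each group the label of an interval containing its $t_l$. If a clause were false, each of its distances would be at most $2^{-L}/(6\nu)$. Their squares would sum to at most $4^{-L}/36$, a contradiction. The formula is therefore satisfiable.

Taking $n=L=1$ proves NP-hardness. The algorithm in the second claim would decide satisfiability in time
$$2^{(1+2/L)(1-2\eta/n)\nu}\,\mathrm{poly},$$
which contradicts SETH when $L$ is large. ∎

For $n=1$, the gains that stabilize each plant separately can be found in polynomial time by univariate root isolation. Theorem 4.1 shows that requiring a common Lyapunov function makes the search hard.

## 5 Concluding Remarks

For normalized BMIEPs with $n$ complicating variables and unrestricted $m$, the worst-case exponent of $1/\epsilon$ is that of the plain grid. This holds unconditionally for $\epsilon$-covers, and under SETH for all algorithms. A bounded number of products already comes arbitrarily close to this exponent. In particular, the square-root saving available for quadratic objectives does not extend to BMIs in either setting. These are worst-case statements, and they do not conflict with the practical gains from cuts and branching rules reported in [6].

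Two questions are not settled here. First, we do not determine the exact exponent for fixed $m$. When $m$ is comparable to $n$, Theorem 3.1 gives no information, and Proposition 2.2 concerns only hyper-rectangles. Second, for the Lyapunov inequalities of Section 4 we prove the lower bound $n/2$ rather than $n$. Their special structure may permit an algorithm faster than the grid.

## A Appendix

We prove Lemma 2.3 from the inner-product form of the Johnson–Lindenstrauss lemma.

**Theorem A.1 [11]** *Given $M\ge2$ vectors in a Euclidean space and $0<\eta<1$, there is a linear map $\Phi$ into $\mathbb R^d$, with $d=O(\eta^{-2}\log M)$, such that*
$$|(\Phi p)^T\Phi q-p^Tq|\le\eta\|p\|\|q\|$$
*for all given vectors $p$ and $q$. The implied constant is absolute.*

*Proof of Lemma 2.3:* Write the letters as binary strings of length $L$. Take orthonormal vectors $e_s$ indexed by the nonempty binary strings of length at most $L$, and put
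$$\bar u(b)=\sum_{l=1}^Le_{b_1\cdots b_l},\qquad\bar g(a)=\sum_{l=1}^L(1-2a_l)\,e_{a_1\cdots a_{l-1}(1-a_l)}.$$
These vectors have norm $\sqrt L$. Only the first position at which $a$ and $b$ differ contributes to their inner product. Hence $\bar g(a)^T\bar u(b)=\operatorname{sign}(b-a)$, which is 0 when $a=b$.

Apply Theorem A.1 with $M=2^{L+1}$ and $\eta=1/(5L)$, so that $d=O(L^3)$. Set $u=\Phi\bar u/\sqrt{2L}$ and $g=\Phi\bar g/\sqrt{2L}$. Their squared norms are at most $(L+1/5)/(2L)<1$. The left side of (2) is at least $(1-2/5)/(2L)>\kappa$. Since both inequalities are strict, the vectors can be taken rational. ∎
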